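\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\col}{col}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\ee}{\mathbf{e}}

\title{Cooperative Robust Output Regulation from Sampled Signs of Relative Outputs: Cycles Can Double the Data Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how often uncertain single-input single-output linear agents must look at their neighbors to achieve cooperative robust output regulation. Each agent reads only the sign of its summed relative output, and only at isolated instants. We assume the classical regulator conditions, a neutrally stable exosystem, a compact parameter set, known relative degrees and control directions, a known connected digraph, and a common clock. We first design a distributed piecewise constant control law that achieves global practical or exact regulation at an explicit average sampling rate independent of the accuracy. On an acyclic digraph, this rate is arbitrarily close to the lower bound of the data-rate theorem. Then, for unstable agents with the same unstable poles, we prove that every cycle raises the critical rate strictly above that bound, and that on a large balanced network with one leader link almost all agents need almost twice the bound. For such agents the factor two is asymptotically exact on directed rings and undirected chordal graphs with one leader link. Finally, an example shows that adding one edge can asymptotically double the critical rate of a network.
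\end{abstract}

\section{Introduction}

A main purpose of event-triggered and sampled-data cooperative control is to reduce the information that agents collect from one another. In \cite{Su}, the cooperative robust output regulation problem for uncertain linear minimum-phase agents was solved by feeding back the \emph{virtual output} of each agent, that is, the sum of the differences between its output and those of its neighbors. Liu and Huang \cite{LiuHuang} gave an event-triggered version of this design, with piecewise constant inputs and practical regulation. Their triggering mechanism monitors the virtual output continuously, and they asked how this monitoring could be replaced by sampling. Reference \cite{Zheng} later gave a periodic event-triggered design based on distributed observers, and \cite{Wang} studied robust regulation of a single plant from periodic samples. These designs use real-valued data, and they do not determine how much information is needed.

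For a single known plant, that question is answered by the data-rate theorem \cite{Wong,Tatikonda,NairEvans}: the critical bit rate is the sum of the unstable poles divided by $\ln 2$. Decentralized versions were studied in \cite{NairCaines,Matveev,Yuksel}, and it is known that signaling between controllers can require additional rate \cite{Yuksel}. References \cite{Qiu,Ran,OneBit} achieved consensus with one or a few bits per step, for agents that measure and transmit functions of their own outputs or states. Reference \cite{Jafarian} used continuously measured signs of relative positions for passive agents. Sign and threshold observations of a single system were studied in \cite{Koplon,Casini}, and information bounds for nonlinear sensors were given in \cite{Li}. To our knowledge, the rate required by feedback from the virtual outputs has not been determined.

In this paper, we study this rate when a sample is merely the sign of the virtual output. Compared with the existing results, there are three contributions. First, we solve the problem of \cite{LiuHuang} on every connected digraph from sampled signs alone, given a common clock, at an explicit rate that is optimal on acyclic digraphs (Theorem \ref{upper}). Second, for agents with the same unstable poles, we prove an inequality that couples the rates of agents lying on common cycles (Theorem \ref{lower}). It also holds for sensors with linear filters and adaptive thresholds. It shows that the agent-by-agent data-rate theorem fails on every digraph with a cycle. Third, we show that for such agents the critical rate on large directed rings and chordal graphs with one leader link tends to exactly twice the classical value (Theorem \ref{main}).

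The reason for the factor two is that the bits of an agent have two tasks. They must reveal its virtual output, which the other agents need, and its own state, which its actuator needs. In the large networks just mentioned, almost no bit can serve both purposes.

Several tools are borrowed: zooming \cite{Brockett}, switching among finitely many candidate controllers \cite{Fu}, signaling through the plant \cite{Kobayashi}, elimination on chordal graphs and feedback vertex sets \cite{Rose,FMP}, and the fact that conditioning on the transcript of a protocol preserves the independence of its inputs \cite{BarYossef}.

We use the following notation. $\col(\cdot)$ stacks vectors, $\|\cdot\|$ is the Euclidean or induced norm, $\mathbf 1$ is the vector of ones, $[x]_+=\max\{x,0\}$, and $\sgn(0)=1$. The base of the natural logarithm is $\ee$. Entropy $\HH$ and mutual information $\II$ are measured in bits.

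\section{Problem formulation and preliminaries}

Consider the agents and the exosystem
\begin{equation}\label{plant}
\begin{split}
&\dot x_i=A_i(w)x_i+B_i(w)u_i+E_i(w)v,\quad y_i=C_i(w)x_i,\quad i=1,\dots,N,\\
&\dot v=Sv,\quad y_0=F(w)v,
\end{split}
\end{equation}
where $u_i,y_i\in\mathbb R$, $S$ is known, and the other matrices depend continuously on an unknown constant $w$ in a known compact set $\mathbb W$. The regulated errors are $e_i=y_i-y_0$, and $e=\col(e_1,\dots,e_N)$.

Let $\bar{\mathcal G}$ be a known digraph on $\{0,1,\dots,N\}$, in which no edge enters the leader $0$. Let $\mathcal G$ be its subgraph on the followers $1,\dots,N$. An edge $(j,i)$ means that $j$ belongs to the neighbor set $\mathcal N_i$, and an edge $(0,i)$ is a \emph{leader link}. The virtual outputs are
\[
e_{vi}=\sum_{j\in\mathcal N_i}(y_i-y_j),\qquad e_v=He,
\]
where $h_{ii}=|\mathcal N_i|$, $h_{ij}=-1$ for $j\in\mathcal N_i$, and the other entries of $H\in\mathbb R^{N\times N}$ are zero. We call $\mathcal G$ \emph{balanced} if each node has equal in-degree and out-degree in $\mathcal G$. An undirected graph is \emph{chordal} if every cycle of length at least four has a chord. Trees and complete graphs are chordal. An undirected edge counts as a directed cycle of length two.

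We consider control laws of the form
\begin{equation}\label{law}
\begin{split}
&s^i_k=\sgn e_{vi}(t^i_k),\qquad t^i_{k+1}=\tau_i(s^i_1,\dots,s^i_k),\\
&u_i(t)=f_i(t,s^i_1,\dots,s^i_k),\qquad t\in[t^i_k,t^i_{k+1}),
\end{split}
\end{equation}
with $t_0^i=0$ and locally integrable inputs. Thus the agents share the time $t$, but they have no other sensor and no communication channel. Let $n_i(t)$ be the number of samples of agent $i$ up to time $t$.

\begin{Problem}\label{prob}
Given rates $R_1,\dots,R_N$ and $\epsilon>0$, find a control law \eqref{law} such that, for all $w\in\mathbb W$ and all $v(0),x_1(0),\dots,x_N(0)$,
\begin{description}
\item[a)] the states $x_i(t)$ exist and are bounded on $[0,\infty)$;
\item[b)] $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$;
\item[c)] $\limsup_{t\to\infty}n_i(t)/t\le R_i$ for every $i$.
\end{description}
\end{Problem}

The \emph{critical rate} $R_c$ is the infimum of all $R$ such that Problem \ref{prob} with $R_1=\dots=R_N=R$ is solvable for every $\epsilon>0$. We need the following assumptions.

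\begin{Assumption}\label{A1}
The matrix $S$ is diagonalizable over $\mathbb C$ and its spectrum lies on the imaginary axis.
\end{Assumption}

\begin{Assumption}\label{A2}
For all $i$ and $w\in\mathbb W$, $(A_i,B_i)$ is stabilizable, $(C_i,A_i)$ is detectable, and
$\left[\begin{smallmatrix}A_i-\lambda I&B_i\\ C_i&0\end{smallmatrix}\right]$
is nonsingular for each eigenvalue $\lambda$ of $S$. Agent $i$ has a relative degree $r_i$ independent of $w$, and $C_iA_i^{r_i-1}B_i>0$.
\end{Assumption}

\begin{Assumption}\label{A3}
Every follower is reachable from node $0$ in $\bar{\mathcal G}$.
\end{Assumption}

\begin{Remark}
The systems of \cite{LiuHuang} satisfy these assumptions. Indeed, their minimum-phase property makes the matrix in Assumption \ref{A2} nonsingular on the whole closed right half-plane.
\end{Remark}

Let $\chi_i=\chi_i(w)$ be the monic polynomial whose roots are the eigenvalues of $A_i(w)$ with positive real part, counted with multiplicity. For a real polynomial $\chi$ of this kind, put
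\[
R(\chi)=\frac{\text{sum of the roots of }\chi}{\ln2},\qquad R(1)=0.
\]
Then $R(\chi_i)$ is the bound of the data-rate theorem for agent $i$.

\section{The existing results}

In this section, we collect the standard facts that we use.

Under Assumption \ref{A2}, the regulator equations $X_iS=A_iX_i+B_iU_i+E_i$, $C_iX_i=F$ have a solution for each $w$ \cite{Huang}. Let $\Phi\in\mathbb R^{l\times l}$ be the companion matrix of the minimal polynomial of $S$, let $\Gamma=[1,0,\dots,0]$, and let $\Upsilon_i=\col(U_i,U_iS,\dots,U_iS^{l-1})$. Then $\Upsilon_iS=\Phi\Upsilon_i$ and $\Gamma\Upsilon_i=U_i$. Attach to agent $i$ the internal model
\begin{equation}\label{im}
\dot\eta_i=\Phi\eta_i+\omega_i'',\quad \eta_i(0)=0,\qquad u_i=\Gamma\eta_i+\omega_i'+\tilde u_i,
\end{equation}
where $\omega_i=\col(\omega_i',\omega_i'')$ is a new input and $\tilde u_i$ is the error caused by holding $\Gamma\eta_i$. The coordinates $\xi_i=\col(x_i-X_iv,\ \eta_i-\Upsilon_iv)$ give the augmented system
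\begin{equation}\label{aug}
\dot\xi_i=\bar A_i\xi_i+\bar B_i\omega_i+p_i,\qquad e_i=\bar C_i\xi_i,
\end{equation}
with $\bar A_i=\left[\begin{smallmatrix}A_i&B_i\Gamma\\0&\Phi\end{smallmatrix}\right]$,
$\bar B_i=\left[\begin{smallmatrix}B_i&0\\0&I\end{smallmatrix}\right]$,
$\bar C_i=[C_i,0]$ and $p_i=\col(B_i\tilde u_i,0)$. By the Hautus test and Assumption \ref{A2}, this system is stabilizable and detectable.

\begin{Remark}\label{steer}
We call the response of \eqref{aug} to $\omega_i$ alone the forced response. In any positive time, a piecewise constant $\omega_i$ can move the forced state between any two points of the reachable subspace. This subspace contains the spectral subspace of $\bar A_i$ for the closed right half-plane, and $\bar C_i$ does not vanish on it. Hence an agent that knows $w$ can give its forced output arbitrary values at finitely many instants, choosing each value at the preceding instant.
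\end{Remark}

\begin{Lemma}\label{graph}
(i) \cite{Berman} Under Assumption \ref{A3}, every principal submatrix $H_{\mathcal V}$ of $H$ is a nonsingular M-matrix. Write $H^{-1}=[g_{ik}]$ and $\pi_{ik}=g_{ik}/g_{kk}$. Then $0\le\pi_{ik}\le1$, and $\pi_{ik}>0$ whenever $i$ is reachable from $k$.

(ii) \cite{Rose} A chordal graph has an ordering in which the later neighbors of each node are pairwise adjacent. In such an ordering, a symmetric positive definite matrix whose off-diagonal entries vanish off the edges factors as $LDL^T$, where $D$ is positive diagonal and $L$ is unit lower triangular with off-diagonal entries vanishing off the edges.
\end{Lemma}

The number $\pi_{ik}$ is the probability that a walk from $i$, moving at each step to a uniformly chosen neighbor, visits $k$ before the leader.

\begin{Lemma}\label{lc}
(i) \cite{Lovasz} Uniform densities on convex bodies in $\mathbb R^n$ are log-concave, and convolution preserves log-concavity. If $Z$ has a log-concave density, then $\Pr\{\|Z\|>t(\mathbb E\|Z\|^2)^{1/2}\}\le\ee^{1-t}$. If also $\operatorname{Cov}Z\ge cI$ with $c>0$, the density is bounded by a constant depending only on $n$ and $c$.

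(ii) \cite[Proposition 2]{Cule} If laws with log-concave densities converge weakly to a law with a density, then they converge in total variation.
\end{Lemma}

\section{Main Results}

\subsection{A control law}

Let $\mathcal C$ be a strongly connected component of $\mathcal G$. Put $\kappa=1$ if the subgraph on $\mathcal C$ is a single node or is undirected and chordal. Otherwise, let $\kappa$ be the least number of nodes whose removal from $\mathcal C$ leaves no directed cycle. In particular, $\kappa=1$ for a directed ring. For $i\in\mathcal C$, put $\kappa_i=\kappa$ and
\[
\psi_i=\lcm\{\chi_j:\ j\in\mathcal N_i\cap\mathcal C\},
\]
with $\psi_i=1$ if the set is empty. Throughout this subsection, Assumptions \ref{A1}--\ref{A3} hold and
\begin{equation}\label{rate}
R_i>\sup_{w\in\mathbb W}\big\{R(\lcm(\chi_i,\psi_i))+\kappa_iR(\gcd(\chi_i,\psi_i))\big\}.
\end{equation}
The supremum is finite. When $\kappa_i=1$, the expression in braces equals $R(\chi_i)+R(\psi_i)$. We fix $R_i'$ strictly between the two sides of \eqref{rate}.

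We first treat one component $\mathcal C$. Stacking \eqref{aug} over $i\in\mathcal C$ gives
\begin{equation}\label{stack}
\dot\xi=\bar A\xi+\bar B\omega+p,\qquad (e_{vi})_{i\in\mathcal C}=\bar C\xi+d,
\end{equation}
where $\bar C=H_{\mathcal C}\operatorname{diag}(\bar C_i)$ and $d$ collects the errors of neighbors outside $\mathcal C$. The pair $(\bar C,\bar A)$ is detectable because $H_{\mathcal C}$ is invertible. We call $\col(p,d)$ the perturbation.

The first lemma solves a linear system with few exact readings per agent.

\begin{Lemma}\label{elim}
There is an ordering of $\mathcal C$ with the following property. Let $\mathcal V\subset\mathcal C$, let $a\in\mathbb R^{\mathcal V}$ be unknown, and let $q=H_{\mathcal V}a$. Then there is a procedure in which
\begin{description}
\item[1)] in that order, each $i\in\mathcal V$ makes a first reading $q_i+\sum_{j\in\mathcal N_i\cap\mathcal V}o_j$;
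\item[2)] afterwards, each $i\in\mathcal V$ makes at most $\kappa$ further readings $\sum_{j\in\mathcal N_i\cap\mathcal V}o_j$;
\end{description}
and at the end $a_i$ is a linear function of the readings of $i$. Here each offset $o_j$ is a linear function, fixed in advance for each reading, of the earlier readings of $j$.
\end{Lemma}

\begin{Proof}
In the chordal case, which includes a single node, take the ordering of Lemma \ref{graph}(ii). Its restriction to $\mathcal V$ has the same property. The symmetric M-matrix $H_{\mathcal V}$ is positive definite, so $H_{\mathcal V}=LDL^T$ as in that lemma. Let the first reading of $i$ be $z_i=q_i-\sum_{j<i}L_{ij}z_j$. In the reverse order, one further reading gives $a_i=z_i/D_{ii}-\sum_{j>i}L_{ji}a_j$.

Otherwise, remove $\kappa$ nodes that meet all cycles of $\mathcal C$. Order the rest topologically and put the removed nodes last. Let $\mathcal F$ be the removed nodes in $\mathcal V$ and $\mathcal D=\mathcal V\setminus\mathcal F$. Let the first reading of $i$ be
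\[
z_i=q_i+\sum_{j\in\mathcal N_i\cap\mathcal D}\zeta_j,\qquad \zeta_j=z_j/h_{jj}.
\]
Then $\zeta=H_{\mathcal{DD}}^{-1}q_{\mathcal D}$, and therefore
\[
z_{\mathcal F}=(H_{\mathcal{FF}}-H_{\mathcal{FD}}H_{\mathcal{DD}}^{-1}H_{\mathcal{DF}})a_{\mathcal F},\qquad
a_{\mathcal D}=\zeta-H_{\mathcal{DD}}^{-1}H_{\mathcal{DF}}a_{\mathcal F}.
\]
The Schur complement is invertible, so $a_i$ is a linear function of $z_i$ and $z_{\mathcal F}$. Now replace $\mathcal V$ by the set of nodes from which $i$ is reachable within $\mathcal V$. Their first readings do not change. Hence $i$ needs $z_k$, $k\in\mathcal F$, only if $i$ is reachable from $k$ within $\mathcal V$. Relay each such $z_k$ along a tree rooted at $k$. This costs each agent at most $\kappa$ further readings.
\end{Proof}

Next, we make readings from signs. A \emph{mode} is a function $m(t)=t^k\ee^{\sigma t}\cos\vartheta t$ with $\vartheta\ge0$, or $t^k\ee^{\sigma t}\sin\vartheta t$ with $\vartheta>0$, where $\sigma=\sigma(m)\ge0$. For a finite set $\mathcal M$ of modes, put $R(\mathcal M)=\sum_{m\in\mathcal M}\sigma(m)/\ln2$. In the next two lemmas, the constants in $O(\cdot)$ do not depend on $T$.

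\begin{Lemma}\label{read}
Fix $\mathcal M$, an open interval, and $K,\gamma>0$. Let $\delta=\ee^{-\gamma T}$ and $f=\sum_{m\in\mathcal M}c^mm$, where $|c^m|\le K\ee^{(\sigma(m)+\gamma)T}$. Suppose that a sample at time $t$ returns $\sgn(f(t)-\theta+\varepsilon)$, where $\theta$ may be chosen from the earlier signs and $|\varepsilon|\le K\delta$. Then
\[
\big(R(\mathcal M)+2\gamma|\mathcal M|/\ln2\big)T+O(1)
\]
samples, at distinct instants of the interval fixed in advance, determine every $c^m$ within $O(\delta)$.
\end{Lemma}

\begin{Proof}
Let $k=|\mathcal M|$. The modes are linearly independent on the interval, so there are $t_1<\dots<t_k$ in it for which $M=[m(t_j)]_{j,m}$ is invertible. Put $Y=\col(f(t_j))/\delta$ and $D=\operatorname{diag}(\ee^{(\sigma(m)+2\gamma)T})\ge I$. Every vector whose entries are within $K+2$ of those of $Y$ has the form $MDz$ with
\[
\|z\|\le K':=\sqrt k\,\big(K+(K+2)\|M^{-1}\|\big).
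\]
Write $MD=LQ$, with $Q$ orthogonal and $L$ lower triangular with positive diagonal. Then $L_{jj}\ge\|M^{-1}\|^{-1}$ and $\prod_jL_{jj}=|\det M|\det D$.

Suppose that estimates $\hat Y_1,\dots,\hat Y_{j-1}$ with errors at most $K+2$ are known. Then $\col(\hat Y_1,\dots,\hat Y_{j-1},Y_j,\dots,Y_k)=Lz$ with $\|z\|\le K'$, and the estimates determine $z_1,\dots,z_{j-1}$. So $Y_j$ lies in a known interval of length $2K'L_{jj}$. Bisect it $\lceil\log_2(2K'L_{jj})\rceil$ times, using instants so close to $t_j$ that every admissible $f$ stays within $\delta$ of $f(t_j)$. At each step, $Y_j$ remains within $K+1$ of the retained interval. The last interval has length at most one, which gives $\hat Y_j$ with error at most $K+2$.

The number of samples is $\log_2\det D+O(1)$, and $\delta M^{-1}\hat Y$ is the required estimate.
\end{Proof}

A \emph{program} of length $T$ gives each agent of $\mathcal C$ a finite set of sampling instants and, for every sequence of its own signs, a piecewise constant input $\omega_i$ on $[0,T)$ that depends causally on these signs. Running it \emph{at scale} $\mu>0$ means multiplying the inputs by $\mu$. Signs are invariant under positive scaling, so any bounds on the state and the perturbation scale by $\mu$ as well.

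\begin{Lemma}\label{program}
For each $w^\circ\in\mathbb W$, there are a neighborhood $\mathcal O$ of $w^\circ$, a number $\nu^\circ>0$, and a program of integer length $T$ in which agent $i$ takes at most $R_i'T$ samples, with the following property. If $w\in\mathcal O$, $\|\xi(0)\|\le1$ and the perturbation is bounded by $\nu^\circ$, then $\|\xi(T)\|\le1/2$.
\end{Lemma}

\begin{Proof}
First, let $w=w^\circ$ with no perturbation. Take $\gamma>0$ smaller than the decay rates of all stable eigenvalues of $\bar A$. Let $\delta=\ee^{-\gamma T}$, and allow an error of size $\delta$ in every comparison.

The agents apply no input until time $T-2$, from which we measure a local time $t\in[0,1]$. Let $\mathcal M_i$ be the set of modes associated with the eigenvalues of $\bar A_i$ in the closed right half-plane and their algebraic multiplicities. By detectability and a dimension count, the map from the corresponding spectral subspace to free outputs is an isomorphism onto the span of $\mathcal M_i$. The free output of agent $i$ is thus
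\[
\sum_{m\in\mathcal M_i}a_i^m\,m(t)+O(\delta),\qquad a_i^m=O(\ee^{(\sigma(m)+\gamma)T}).
\]
Put $a_i^m=0$ for $m\notin\mathcal M_i$, and let $\mathcal M_i'=\bigcup_{j\in\mathcal N_i\cap\mathcal C}\mathcal M_j$.

For each mode $m$, we carry out Lemma \ref{elim} for the unknowns $a_i^m$ on $\mathcal V=\{i:m\in\mathcal M_i\}$. The readings occupy successive disjoint subintervals of $(0,1)$, and the first readings of an agent for all modes are made together.

At the sampling instants of the first reading of $i$, each neighbor $j\in\mathcal C$ gives its forced output the values of $-\sum_mo_j^mm(t)$, by Remark \ref{steer}. Here $o_j^m$ is the offset for mode $m$, and is zero unless $m\in\mathcal M_i\cap\mathcal M_j$. Agent $i$ gives its own forced output the value $-\theta/h_{ii}$. Then
\begin{equation}\label{first}
e_{vi}(t)=\sum_{m\in\mathcal M_i\cup\mathcal M_i'}\Big((H_{\mathcal C}a^m)_i+\sum_jo_j^m\Big)m(t)-\theta+O(\delta).
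\end{equation}
Lemma \ref{read}, applied to $\mathcal M_i\cup\mathcal M_i'$, yields all the first readings of $i$ within $O(\delta)$.

A further reading concerns one mode $m\in\mathcal M_i\cap\mathcal M_i'$. The neighbors use the same offsets as in \eqref{first} and add their new offsets for $m$. Agent $i$ includes its estimate of the sum in \eqref{first} in its threshold. What remains is the sum of the new offsets times $m(t)$, plus $O(\delta)$. So Lemma \ref{read} applies to $\{m\}$.

The number of readings and the linear functions used do not depend on $T$. By induction, each quantity for mode $m$ is within $O(\delta)$ of its exact value and is $O(\ee^{(\sigma(m)+\gamma)T})$. This justifies each use of Lemma \ref{read}. At time $T-1$, agent $i$ knows all $a_i^m$ within $O(\delta)$. It therefore knows, within $O(\delta)$, the closed right half-plane component of its free state at time $T$. During $[T-1,T]$ it steers its forced state to the negative of this estimate. Hence $\|\xi(T)\|=O(\delta)$.

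We have $R(\mathcal M_i\cup\mathcal M_i')=R(\lcm(\chi_i,\psi_i))$ and $R(\mathcal M_i\cap\mathcal M_i')=R(\gcd(\chi_i,\psi_i))$. Taking $\gamma$ small and then $T$ large gives at most $R_i'T$ samples and $\|\xi(T)\|\le1/4$.

Finally, fix this program. It produces only finitely many input functions. For $w$ near $w^\circ$ and a small perturbation, uniformly over these inputs and $\|\xi(0)\|\le1$, the virtual outputs differ from their nominal values by at most $\delta$, and $\xi(T)$ by at most $1/4$. The actual signs are then those of a nominal run with admissible comparison errors. Thus $\|\xi(T)\|\le1/2$.
\end{Proof}

We now remove the knowledge of $w$ and of a bound on the initial state. The agents must agree on a model and a scale using only their signs.

\begin{Proposition}\label{super}
There are constants $T,\nu,c>0$ with the following property. Let $\varphi(t)=\beta\ee^{-\alpha t}$, with $0<\beta\le1$ and $0\le\alpha<(\ln2)/T$. Each $i\in\mathcal C$ can generate $\omega_i$ from its own signs, with at most $R_iT$ samples in each interval $[kT,(k+1)T)$, so that the following holds. For every $w\in\mathbb W$, every $\xi(0)$, and every locally bounded perturbation that is eventually bounded by $\nu\varphi(t)$, we have $\|\xi(t)\|\le c\varphi(t)$ for all large $t$.
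\end{Proposition}

\begin{Proof}
\emph{Step 1: a test that needs no model.} Let $n=\dim\xi$. Choose $\Delta>0$ so small that, for all $w\in\mathbb W$:
\begin{itemize}
\item the coefficients of the characteristic polynomial of $\ee^{\bar A\Delta}$, which is close to $(z-1)^n$, are nonzero and alternate in sign;
\item $\|\bar A\|\Delta<\ln2$, so that $\bar A$ is a polynomial in $\ee^{\bar A\Delta}$;
\item the step response of each agent at time $\Delta$ is positive.
\end{itemize}
The last property follows from Assumption \ref{A2} and compactness.

Let $y$ be a component of $\bar C\ee^{\bar At}\xi$ with $(-1)^ly(l\Delta)\ge0$ for $l=1,\dots,n+1$. In the Cayley--Hamilton relation among these values, all terms have the same sign. So all the values vanish, and the second property gives $y\equiv0$. Hence
\[
V(w,\xi)=\max_{i\in\mathcal C,\ 1\le l\le n+1}\big[(-1)^{l+1}(\bar C\ee^{\bar Al\Delta}\xi)_i\big]_+
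\]
vanishes only on the unobservable subspace.

On that subspace, the free motion is unchanged by output injection. By detectability and compactness, it decays exponentially, uniformly in $w$. So, for every sufficiently large $T$, $V$ is positive on the compact set of $(w,\xi)$ with $\|\xi\|=1$ and $\|\ee^{\bar AT}\xi\|\ge1/4$. By homogeneity, there is $c_T$ such that
\begin{equation}\label{test}
\|\ee^{\bar AT}\xi\|\le\tfrac14\|\xi\|+c_TV(w,\xi)\quad\text{for all }w\in\mathbb W\text{ and all }\xi.
\end{equation}

\emph{Step 2: the candidates.} Fix a closed directed walk $i_0,i_1,\dots,i_L=i_0$ through all nodes of $\mathcal C$, with $L=0$ for a single node. We call $i_0$ the coordinator. Each epoch $[kT,(k+1)T)$ starts with a \emph{prelude} of $n+1+L$ slots of length $\Delta$. At the end of the $l$th of the first $n+1$ slots, every agent samples and expects the sign $(-1)^l$. At the end of the $l$th of the last $L$ slots, called walk slot $l$, agent $i_l$ samples and expects $+1$.

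For a given $w^\circ$ and $\|\xi(0)\|\le1$, these signs can be enforced with a strict margin by open-loop inputs. It suffices to make the vector of forced outputs a large positive or negative multiple of $H_{\mathcal C}^{-1}\mathbf 1$ at each instant. After shrinking $\mathcal O$ and $\nu^\circ$ in Lemma \ref{program}, the same inputs work throughout $\mathcal O$.

Cover $\mathbb W$ by finitely many such neighborhoods $\mathcal O_j$, $j=0,\dots,J-1$, with program lengths $T_j$. Let $G_0\ge1$ bound the state at the end of all these preludes. \emph{Candidate} $j$ consists of its prelude, followed by $T'/T_j$ runs of its program at the scales $G_0,G_0/2,G_0/4,\dots$. Here $T'$ is a common multiple of the $T_j$, and $T=(n+1+L)\Delta+T'$.

Take $T'$ so large that \eqref{test} holds, that $G_02^{-T'/T_j}\le1/2$, and that $n+1+L+R_i'T'\le R_iT$. Then, for a sufficiently small $\nu\in(0,1]$, we have:
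\begin{quote}
(P) Suppose that $w\in\mathcal O_j$, that all agents run candidate $j$ in epoch $k$ at a common scale $\mu\ge\|\xi(kT)\|$, and that the perturbation is bounded by $\nu\mu$. Then all expected signs occur, and $\|\xi((k+1)T)\|\le\mu/2$.
\end{quote}

\emph{Step 3: the switching rule.} Constants $\Theta,\Lambda\ge1$ are chosen below. Agent $i$ stores an index $j_i$ and a scale $\mu_i$, initially $0$ and $1$. In epoch $k$ it runs its part of candidate $j_i$ at scale $\mu_i$.

An agent that reads an unexpected sign in the prelude becomes \emph{alarmed} for the rest of the epoch. It then sets $\omega_i=0$, except that it applies the pulse $\omega_i'=\Theta^l\Lambda^k$ in each remaining walk slot $l$ with $i_{l-1}=i$. At the end of the epoch, it updates
\[
(j_i,\mu_i)\leftarrow
\begin{cases}
(k\bmod J,\ \Lambda^{k+1})&\text{if alarmed},\\
(j_i,\ \max\{\mu_i/2,\varphi((k+1)T)\})&\text{otherwise.}
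\end{cases}
\]

The coordinator also stores a counter, initially zero, and a flag, initially down. If it is alarmed in an epoch with the flag down, it raises the flag at the end of that epoch. While the flag is up, it is alarmed from the start of each epoch. At the end of such an epoch $k$, if $k$ equals the counter modulo $J$, it lowers the flag and increases the counter by one.

\emph{Step 4: there are finitely many alarms.} In epoch $k$ we always have $\varphi(kT)\le\mu_i\le\Lambda^k$. Consider only epochs in which the perturbation bound holds.

Suppose that $\|\xi(kT)\|\le\Lambda^k$. A pulse in walk slot $l$ contributes at most $-c_1\Theta^l\Lambda^k$ to the virtual output sampled by $i_l$, where $c_1>0$ is the least step response at time $\Delta$. All other contributions together have modulus at most $c_2\Theta^{l-1}\Lambda^k$, with $c_2$ independent of $\Theta$ and $\Lambda$. Fix $\Theta>\max\{1,c_2/c_1\}$. Then each pulse alarms the next agent of the walk. Consequently, every alarm reaches the coordinator within the epoch, and a coordinator alarmed from the start alarms everyone.

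The inputs in epoch $k$ are at most a constant times $\Lambda^k$. Hence $\|\xi((k+1)T)\|\le G(\|\xi(kT)\|+\Lambda^k)$ for some $G\ge1$ independent of $\Lambda$. Fix $\Lambda=4G$. Then $\|\xi(kT)\|\le\Lambda^k$ for all large $k$, so the preceding paragraph applies to all late epochs.

Suppose that alarms occur in infinitely many epochs. A raised flag is lowered within $J$ epochs, so it is lowered infinitely often. The counter runs through all residues. Thus the flag is lowered at the end of some late epoch $k$ with $w\in\mathcal O_{k\bmod J}$. All agents start the next epoch with this index and the common scale $\Lambda^{k+1}\ge\|\xi((k+1)T)\|$. By (P) and induction, no further alarm occurs. This is a contradiction.

\emph{Step 5: convergence.} After the last alarm, each scale halves until it meets $\varphi$. Since $\ee^{\alpha T}<2$, all scales equal $\varphi(kT)$ for large $k$. The indices may be wrong or unequal, but the inputs and the perturbation are $O(\varphi(kT))$, and all expected signs occur. Therefore $V(w,\xi(kT))=O(\varphi(kT))$, and \eqref{test} gives
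\[
\|\xi((k+1)T)\|\le\tfrac14\|\xi(kT)\|+c_3\varphi(kT),
\]
with $c_3>0$ independent of $w$, $\xi(0)$, $\alpha$ and $\beta$. The ratio $z_k=\|\xi(kT)\|/\varphi(kT)$ satisfies $z_{k+1}\le z_k/2+2c_3$, so eventually $z_k\le5c_3$. Variation of constants within each epoch completes the proof.
\end{Proof}

\begin{Theorem}\label{upper}
Under Assumptions \ref{A1}--\ref{A3}, suppose that \eqref{rate} holds for all $i$. Then there are $\alpha_0,\tau_d>0$ such that, for every $\epsilon>0$ and $\alpha\in[0,\alpha_0]$, Problem \ref{prob} is solved by a control law \eqref{law} with piecewise constant inputs, with $t^i_{k+1}-t^i_k\ge\tau_d$, and with
\[
\|e(t)\|\le\epsilon\,\ee^{-\alpha t}\quad\text{for all sufficiently large }t.
\]
Each input has finitely many jumps on bounded intervals. If $\alpha=0$, its number of jumps per unit time is bounded along each trajectory.
\end{Theorem}

\begin{Proof}
Apply Proposition \ref{super} to each component $\mathcal C$, and take $\alpha_0$ smaller than all the numbers $(\ln2)/T_{\mathcal C}$. The components form an acyclic digraph. Choose the numbers $\beta_{\mathcal C}$ in reverse topological order. Take them so small that the bounds of the proposition imply $\|e\|\le\epsilon\ee^{-\alpha t}$, and that the bounds for the components preceding $\mathcal C$ imply $\|d\|\le\nu_{\mathcal C}\varphi_{\mathcal C}/2$.

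In \eqref{im}, agent $i$ holds the value of $\Gamma\eta_i$. It refreshes this value whenever $|\tilde u_i|$ reaches a fixed multiple of $\varphi_{\mathcal C}$, small enough that $\|p\|\le\nu_{\mathcal C}\varphi_{\mathcal C}/2$. This uses no measurement, so the control law has the form \eqref{law}.

Induction in topological order gives $\|\xi(t)\|\le c_{\mathcal C}\varphi_{\mathcal C}(t)$ for large $t$ in every component. Since $v$ is bounded, so are $x_i$ and $\eta_i$. The sample count gives c), and $\tau_d$ exists because only finitely many sampling schedules are used in an epoch. Finally, $\dot\eta_i$ is bounded, and the refreshing threshold is positive, and constant if $\alpha=0$. Also, $\omega_i$ has a bounded number of jumps per epoch. This proves the statements on jumps.
\end{Proof}

\begin{Remark}
If no agent has a pole with positive real part for any $w\in\mathbb W$, every positive rate suffices, on every connected digraph. On the other hand, the control law is intended to locate a limit. It samples in bursts, its transients can be very large, and for $\alpha>0$ the actuators may be updated more and more often.
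\end{Remark}

\subsection{A lower bound}

The lower bound holds for a wider class than \eqref{law}. A \emph{threshold law} is defined as in \eqref{law}, except that
\[
s_k^i=\sgn\big(\ell_k^i(e_{vi}|_{[0,t_k^i]})-\theta_k^i\big),
\]
where the linear functional $\ell_k^i$ and the number $\theta_k^i$ may depend on the earlier signs of agent $i$. Several samples may be taken at one instant. This covers linear filters followed by zooming quantizers, a quantizer with $2^k$ intervals counting as $k$ samples.

We first show that a comparison which says little about one weighted sum also says little about any comparable weighted sum. It is essential that the constant does not depend on the number of summands.

\begin{Lemma}\label{compare}
For $n\ge1$, $\pi_0\in(0,1]$ and $\varepsilon>0$, there is $C=C(n,\pi_0,\varepsilon)>0$ with the following property. Let $\rho_1,\dots,\rho_m$ be independent, each uniform on a convex body in $\mathbb R^n$. Let $s$ be the sign of an affine function of $\rho_1$. Let $X=\sum_j\alpha_j\rho_j$ and $Y=\sum_j\beta_j\rho_j$, with all $\alpha_j,\beta_j\in[\pi_0,1]$. Then
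\[
\II(s;X)\le\varepsilon+C\,\II(s;Y).
\]
\end{Lemma}

\begin{Proof}
Since $\II(s;X)\le1$, it suffices to exclude a sequence of such configurations with $\II(s;X)\ge\varepsilon$ and $\II(s;Y)\to0$. By translations and a common linear map, we may assume that $\mathbb E\rho_j=0$ and $\sum_j\operatorname{Cov}\rho_j=I$. Since $\HH(s)\ge\varepsilon$, both values of $s$ have probability at least some fixed $p_0>0$.

The two conditional laws of $\rho_1$ given $s$ are log-concave, with second moments at most $n/p_0$. By Lemma \ref{lc}(i), they have uniformly exponential tails. Along a subsequence they converge weakly to laws $P^+$ and $P^-$ with exponential tails.

By Pinsker's inequality, the total variation distance between the two conditional laws of $Y$ tends to zero. The vector $Y-\beta_1\rho_1$ is independent of $\rho_1$, is centered, and has covariance at most $I$. Its characteristic function therefore has modulus at least $1/2$ on the unit ball. Dividing by it shows that the characteristic functions of $P^+$ and $P^-$ agree on the ball of radius $\pi_0$. They are real analytic, so $P^+=P^-$.

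Along a further subsequence, $\alpha_1$ and the law of $X-\alpha_1\rho_1$ converge. The two conditional laws of $X$ then have the same weak limit. They are log-concave, and their densities are at most $1/p_0$ times that of $X$. The latter is uniformly bounded, since $\operatorname{Cov}X\ge\pi_0^2I$. So the limit has a density, and Lemma \ref{lc}(ii) shows that the total variation distance between the two conditional laws of $X$ tends to zero.

This distance bounds $\II(s;X)$ from above. Indeed, a binary-input channel whose two output laws are at distance $\delta$ is a degraded erasure channel with erasure probability $1-\delta$. Hence $\II(s;X)\to0$, a contradiction.
\end{Proof}

\begin{Theorem}\label{lower}
Under Assumptions \ref{A2}--\ref{A3}, fix $w\in\mathbb W$ and let $v=0$. Suppose that a threshold law satisfies a) and c) of Problem \ref{prob} for all $x_1(0),\dots,x_N(0)$.

(i) $R_i\ge R(\chi_i)$ for every $i$.

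(ii) Suppose that $\chi_1=\dots=\chi_N=\chi$ has degree $n\ge1$, and put $R^*=R(\chi)$. Let $\mathcal U$ be a set of followers with $\pi_{ij}\ge\pi_0>0$ for all $i,j\in\mathcal U$. Then, for every $k\in\mathcal U$ and $\varepsilon>0$,
\begin{equation}\label{master}
\sum_{i\in\mathcal U\setminus\{k\}}\big[2R^*-(1+\varepsilon)R_i\big]_+\le C(n,\pi_0,\varepsilon)\,(R_k-R^*).
\end{equation}
\end{Theorem}

\begin{Proof}
We prove (ii). Part (i), which is the classical bound, is obtained in Step 2.

\emph{Step 1: random initial states.} Take $x_i(0)$ in the unstable subspace of $A_i$. By detectability, we may identify it with the coefficient vector $a_i\in\mathbb R^n$ of its free output, in a fixed basis of the solutions of $\chi(d/dt)y=0$. In these coordinates, every agent has the same free motion $a_i\mapsto\ee^{Dt}a_i$, and $\det\ee^{Dt}=2^{R^*t}$.

Let $\rho_1,\dots,\rho_N$ be independent and uniform on $[0,1]^n$, and set
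\begin{equation}\label{random}
a_i=\sum_{j=1}^N\pi_{ij}\rho_j,\qquad\text{that is,}\qquad \rho_i=g_{ii}\sum_{j=1}^Nh_{ij}a_j.
\end{equation}
The free part of $e_{vi}$ is then a linear function of $\rho_i$ alone.

Fix $\hat R_i>R_i$ and a horizon $T$. Modify the law so that agent $i$ takes at most $\hat R_iT$ samples, and applies zero input from the moment it would exceed this number. With probability tending to one as $T\to\infty$, the modification has no effect on $[0,T]$ and all $\|x_i(T)\|\le T$.

Let $\mathbf s_i$ be the string of signs of agent $i$ on $[0,T]$. Let $\mathbf s$ list the signs of all agents in time order, with ties broken by agent number. A prefix $\mathbf p$ of $\mathbf s$ determines whether there is a next sample, which agent $i$ takes it, and all inputs up to that sample. The next sign $s$ is therefore the sign of an affine function of $\rho_i$ determined by $\mathbf p$. By induction, given any prefix of positive probability, the $\rho_j$ are independent and uniform on convex bodies.

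For a function $Z$ of $(\rho_1,\dots,\rho_N)$, define
\[
\II_i(Z)=\sum_{\mathbf p}\Pr(\mathbf p)\,\II(s;Z\mid\mathbf p),\qquad
\mathsf E_i=\sum_{\mathbf p}\Pr(\mathbf p)\,\HH(s\mid\mathbf p),
\]
where both sums run over the prefixes after which agent $i$ samples. The chain rule gives $\II(Z;\mathbf s)=\sum_i\II_i(Z)$. Conditional independence gives $\II_j(\rho_i)=0$ for $j\ne i$, and so $\II(\rho_i;\mathbf s)=\mathsf E_i$.

\emph{Step 2: what boundedness requires.} The unstable part of $x_i(T)$ is $\ee^{DT}(a_i-\hat a_i)$, where $\hat a_i$ depends only on $\mathbf s_i$ and $T$. Thus, with probability tending to one, $a_i$ lies in a set determined by $\mathbf s_i$ of volume $O(T^n2^{-R^*T})$. By \eqref{random}, and because $D$ is common to all agents, the same is true for $\rho_i$ and a set determined by $\mathbf s$.

Suppose that $Z$ has density at most one, and lies with probability $P$ in a set of volume at most $V$ determined by a discrete variable $W$. For independent copies of $Z$ and $W$, this event has probability at most $V$. Data processing for relative entropy gives $\II(Z;W)\ge P\log_2(1/V)-1$. Both $\rho_i$ and $a_i$ have density at most one, since $\pi_{ii}=1$. Therefore
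\begin{equation}\label{two}
\II(a_i;\mathbf s_i)\ge R^*T-o(T),\qquad \mathsf E_i\ge R^*T-o(T).
\end{equation}
The string $\mathbf s_i$ is a leaf of a binary tree of depth at most $\hat R_iT$, so $\HH(\mathbf s_i)\le\hat R_iT$. The argument for the first inequality in \eqref{two} applies to arbitrary agents if we randomize only the unstable part of $x_i(0)$. This proves (i).

\emph{Step 3: the budget of one agent.} Expand $\HH(\mathbf s_i\mid a_i)$ by the chain rule, and condition each term further on the whole preceding prefix. This gives $\HH(\mathbf s_i\mid a_i)\ge\mathsf E_i-\II_i(a_i)$.

For $i\in\mathcal U$, put $Z_i=\sum_{j\in\mathcal U}\pi_{ij}\rho_j$. Given a prefix, $a_i-Z_i$ is independent of $(\rho_j)_{j\in\mathcal U}$, so $\II_i(a_i)\le\II_i(Z_i)$. Since $\HH(\mathbf s_i)=\II(a_i;\mathbf s_i)+\HH(\mathbf s_i\mid a_i)$, the first inequality in \eqref{two} yields
\begin{equation}\label{budget}
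\mathsf E_i-\II_i(Z_i)\le(\hat R_i-R^*)T+o(T).
\end{equation}
The second inequality in \eqref{two} then yields
\begin{equation}\label{need}
\II_i(Z_i)\ge(2R^*-\hat R_i)T-o(T).
\end{equation}

\emph{Step 4: the agents share one budget.} Given $\mathbf s$, the vector $Z_k$ is $\rho_k$ plus an independent vector. Its conditional differential entropy is therefore at least that of $\rho_k$, which equals $-\mathsf E_k$. Hence $\II(Z_k;\mathbf s)\le\mathsf E_k+O(1)$. By the chain rule and \eqref{budget},
\begin{equation}\label{share}
\sum_{i\in\mathcal U\setminus\{k\}}\II_i(Z_k)\le\mathsf E_k-\II_k(Z_k)+O(1)\le(\hat R_k-R^*)T+o(T).
\end{equation}
Apply Lemma \ref{compare} after each prefix at which agent $i$ samples. The probabilities of these prefixes sum to at most $\hat R_iT$, so
\[
\II_i(Z_i)\le\varepsilon\hat R_iT+C\,\II_i(Z_k).
\]
With \eqref{need} and $\II_i(Z_k)\ge0$, this gives
\[
\big[2R^*-(1+\varepsilon)\hat R_i\big]_+T\le C\,\II_i(Z_k)+o(T).
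\]
Sum over $i\ne k$ and use \eqref{share}. Dividing by $T$, letting $T\to\infty$, and then letting $\hat R_i\downarrow R_i$ proves \eqref{master}.
\end{Proof}

\subsection{The critical rate}

Let $\bar R=\max_i\max_{w\in\mathbb W}R(\chi_i(w))$. This is the value of $R_c$ that the data-rate theorem would suggest. Theorems \ref{upper} and \ref{lower} together lead to the following result.

\begin{Theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold.

(i) If $\mathcal G$ is acyclic, then $R_c=\bar R$. More precisely, the conditions $R_i>\max_wR(\chi_i)$ for all $i$ are sufficient for Problem \ref{prob}, and the conditions $R_i\ge\max_wR(\chi_i)$ are necessary.

(ii) If $\mathcal G$ is a directed ring, then $R_c\le2\bar R$. The same holds if $\mathcal G$ is undirected and chordal and $\chi_1(w)=\dots=\chi_N(w)$ for every $w\in\mathbb W$.

Suppose further that $\bar R>0$ and that, for at least one $w\in\mathbb W$, all agents have the same polynomial $\chi$, of degree $n$, with $R(\chi)=\bar R$. Let $0<\delta<1$.

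(iii) There is $\delta'>0$, depending only on $\bar{\mathcal G}$, $n$ and $\delta$, with the following property. If Problem \ref{prob} is solvable with $R_k\le(1+\delta')\bar R$, then $R_i>(2-\delta)\bar R$ for every other agent $i$ in the strongly connected component of $k$. In particular, $R_c=\bar R$ if and only if $\mathcal G$ is acyclic.

(iv) There is $N_0$, depending only on $n$ and $\delta$, with the following property. If $N\ge N_0$, $\mathcal G$ is balanced, and there is exactly one leader link, then solvability of Problem \ref{prob} requires $R_i>(2-\delta)\bar R$ for at least $(1-\delta)N$ agents.

Consequently, for systems satisfying the hypotheses of both (ii) and (iv), with $n$ bounded,
\[
R_c/\bar R\to2\qquad\text{as }N\to\infty.
\]
\end{Theorem}

\begin{Proof}
In (i), each component is a single node and $\psi_i=1$, so Theorems \ref{upper} and \ref{lower}(i) apply. In (ii), $\kappa_i=1$ and $R(\psi_i)\le\bar R$, so the right-hand side of \eqref{rate} is at most $2\bar R$.

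Call agent $i$ \emph{slow} if $R_i\le(2-\delta)\bar R$. With $\varepsilon=\delta/4$, a slow agent contributes at least $\delta\bar R/2$ to the left-hand side of \eqref{master}. Thus, for $\mathcal U$ and $k$ as in Theorem \ref{lower},
\begin{equation}\label{count}
\#\{\text{slow agents in }\mathcal U\setminus\{k\}\}\le\frac{2\,C(n,\pi_0,\delta/4)}{\delta}\Big(\frac{R_k}{\bar R}-1\Big).
\end{equation}

For (iii), let $\mathcal U$ be the component of $k$. By Lemma \ref{graph}(i), it admits some $\pi_0>0$. For small $\delta'$, the right-hand side of \eqref{count} is less than one, which proves the first assertion. If $\mathcal G$ has a cycle, take $k$ on it, $\delta=1/2$ and $\delta'\le1/2$. A common rate at most $(1+\delta')\bar R$ is then impossible, so $R_c>\bar R$.

For (iv), apply \eqref{count} to a set consisting of slow agents. It shows that any set of slow agents with all $\pi_{ij}\ge\pi_0$ has at most
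\[
K(\pi_0)=1+2\,C(n,\pi_0,\delta/4)/\delta
\]
elements. We will cover the slow agents by few such sets.

Let the leader link enter node $1$, and let $\operatorname{dist}$ be the distance in $\mathcal G$ with directions ignored. We claim that
\begin{equation}\label{green}
g_{ik}\ge1,\qquad g_{kk}-g_{ik}\le2\operatorname{dist}(i,k).
\end{equation}
Since $\mathcal G$ is balanced, $\mathbf 1^TH=[1,0,\dots,0]$, and hence $g_{1k}=1$. At each node $i\ne1$, $g_{ik}$ is at least the average of $g_{jk}$ over $j\in\mathcal N_i$. Every follower is reachable from node $1$, so the minimum over $i$ is attained at $1$. This proves the first inequality.

For the second, let $i\ne k$, and let $f$ be the $i$th column of $H^{-1}$ minus the $k$th. By balance and the Cauchy--Schwarz inequality along a shortest path,
\[
f_i-f_k=f^THf=f_1^2+\frac12\sum_{(j,l)\text{ edge of }\mathcal G}(f_j-f_l)^2\ge\frac{(f_i-f_k)^2}{2\operatorname{dist}(i,k)}.
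\]
So $f_i-f_k\le2\operatorname{dist}(i,k)$. Also $f_i-f_k=(g_{ii}-g_{ki})+(g_{kk}-g_{ik})$, and both terms are nonnegative. This proves \eqref{green}.

Fix a positive integer $m\le N$, and take a maximal set of nodes at pairwise distance greater than $2m$. The balls of radius $m$ about them are disjoint and each contains at least $m$ nodes. So there are at most $N/m$ centers, and the balls of radius $2m$ about them cover $\mathcal G$.

Within one of the larger balls, the agents with $g_{kk}\ge16m$ satisfy $\pi_{ik}\ge1/2$ pairwise, by the second inequality in \eqref{green}. In the whole graph, the agents with $g_{kk}<16m$ satisfy $\pi_{ik}\ge1/(16m)$ pairwise, by the first. The number of slow agents is therefore at most
\[
K(1/2)\,N/m+K\big(1/(16m)\big).
\]
Choose $m\ge2K(1/2)/\delta$, and then $N_0\ge\max\{m,\,2K(1/(16m))/\delta\}$. The number of slow agents is at most $\delta N$, which proves (iv).

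Finally, (iv) gives $R_c\ge(2-\delta)\bar R$ for $N\ge N_0$, while (ii) gives $R_c\le2\bar R$.
\end{Proof}

\begin{Remark}
The lower bounds use one fixed $w$ and $v=0$. Thus the factor two is caused by the virtual outputs, and not by the uncertainty or the exosystem. If the individual differences $y_i-y_j$ are available, the agents can discard all edges outside a spanning tree, and Theorem \ref{main}(i) restores the rate $\bar R$.
\end{Remark}

\section{An example}

Consider $N$ linearized inverted pendulums
\[
\ddot y_i=c_iy_i+b_iu_i+d_iv_2,\qquad \dot v_1=v_2,\quad \dot v_2=-v_1,\quad y_0=v_1,
\]
whose unknown parameters range independently over $c_i\in[1,4]$, $b_i\in[1,3]$ and $d_i\in[-1,1]$. Assumptions \ref{A1} and \ref{A2} hold. Agent $i$ has the single unstable pole $\sqrt{c_i}$, so $\bar R=2/\ln2$. This value is attained by all agents when $c_1=\dots=c_N=4$.

First, take the chain $0\to1\to\dots\to N$. By Theorem \ref{main}(i), the critical rate is $2/\ln2\approx2.89$ signs per second for every $N$. By Theorem \ref{upper}, any larger rate permits exact regulation.

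Next, add the edge $N\to1$. This changes the measurement of agent $1$ only, from $y_1-y_0$ to $2y_1-y_0-y_N$. The followers now form a directed ring with one leader link. By Theorem \ref{main}(ii)--(iv), for every $N\ge2$,
\[
\frac{2}{\ln2}<R_c\le\frac{4}{\ln2},\qquad\text{and}\qquad\lim_{N\to\infty}R_c=\frac4{\ln2}\approx5.77.
\]
Unequal rates do not avoid the increase. For large $N$, almost all agents must sample almost twice as fast as on the chain, although their own sensors are unchanged.

\section{Conclusion}

In this paper, we have solved the cooperative robust output regulation problem for a class of uncertain linear agents with a common clock, using only sampled signs of the virtual outputs. The rate of the data-rate theorem is critical on acyclic digraphs. For agents with the same unstable poles, every cycle raises the critical rate, and on large rings and chordal graphs with one leader link the increase tends to a factor of two. We have not determined the critical rate for a fixed digraph with cycles, nor whether a factor independent of $N$ suffices on all digraphs. The lower bound also leaves open what general nonlinear encoders can achieve.

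\end{document}
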